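# Optimal Linear Order Smoothing for ARMA Demand and Arbitrary Lead Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer whose manufacturer sees only orders must weigh its own inventory volatility against the manufacturer's forecast error. The best stationary linear policy for this trade-off is known for i.i.d., MA(1) and AR(1) Gaussian demand with one-period lead times. We treat every stationary Gaussian ARMA$(p,q)$ demand with positive spectral density, any retailer lead time $\ell\ge1$, and any manufacturer lead time $L\ge1$.

For every cost weight, we reduce the infinite-dimensional problem exactly to a minimization over at most $\max\{p,q-\ell\}+\max\{p+L,q-\ell\}$ real parameters. These describe an all-pass delay. Given the delay, the rest of the policy solves a convex program in $L$ variables, and explicit ARMA policies approach the optimal cost.

When the retailer's weight is sufficiently small, we also identify the delay. The limiting optimum is then unique. It is the full-information optimum under the shortest delay, in one demand-independent family, for which that optimum has no zeros in the unit disk. For $L=1$ its cost has a closed form in Laguerre polynomials. As the weight tends to zero, the cost of the best Binomial Smoothing policy divided by the optimal cost tends to $1/\sqrt{\log 2}$. These small-weight results extend to non-ARMA demand with positive spectral density and geometrically decaying coefficients.

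Finally, for i.i.d. demand there is a range of weights in which the optimum must suppress $\lceil L/2\rceil$ different demand cycles. One cycle suffices in all the previously solved cases.

*Key words:* order smoothing; information sharing; ARMA demand; lead times; inner–outer factorization.

## 1. Introduction

A manufacturer without access to sales data plans production from the orders it receives. The retailer's ordering rule therefore sets two costs. The retailer's cost is proportional to the standard deviation $\sigma_I$ of its net inventory. The manufacturer's cost is proportional to the root mean squared error $\sigma_M$ with which it forecasts orders.

Caldentey, Giloni, Hurvich, Talwai and Zhang (2026) pose the resulting design problem for general stationary Gaussian demand: minimize $\kappa\sigma_I+\sigma_M$ over stationary linear policies. The problem is infinite-dimensional and nonconvex, and its infimum need not be attained. They show that a simple family, Binomial Smoothing, is within a demand-dependent constant factor of the optimum. The optimal cost itself is unavailable to them outside the i.i.d. case, so they evaluate policies against lower bounds. Wen, Hurvich and Zhang (2026) have since solved the MA(1) and AR(1) cases. Both papers assume one-period lead times.

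We ask: *what is the optimal policy when demand has arbitrary order and the firms have arbitrary lead times?* Our answer has three parts.

First, we replace the cost by a relaxed cost that has the same infimum and attains it. Second, we show that every minimizer consists of an all-pass delay with finitely many parameters and the solution of a convex problem. For ARMA demand we bound the number of parameters in terms of the model orders and lead times alone. Third, we identify the delay when $\kappa$ is small. Its shape is then the same for every demand process and every pair of lead times in our model, and only its length varies.

For intermediate $\kappa$ and general ARMA demand, our result is an exact finite-dimensional formula. We do not obtain a closed form for its minimizer.

Section 2 discusses earlier work and Section 3 summarizes the results. Sections 4 and 5 set up the model and tools. Sections 6 and 7 state the theorems, and Section 8 concludes. All proofs are in Appendix A.

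## 2. Related Literature

**(a) Information sharing and order smoothing.** Lee, So and Tang (2000) and Gaur, Giloni and Seshadri (2005) evaluate demand sharing with lead times under AR(1) and ARMA demand, respectively. Both fix the retailer's order-up-to rule. Balakrishnan, Geunes and Pangburn (2004) study moving-average and exponential smoothing. Chen and Lee (2009) optimize the ordering rule when projected orders are shared. We use the lead-time cost criterion of this literature and optimize the rule without sharing.

**(b) Optimal policies without sharing.** Caldentey, Giloni, Hurvich and Zhang (2025) solve the i.i.d. problem. They find that near-optimal invertible policies can converge to a filter with a singular inner factor. Talwai et al. (2026) express the inventory cost of inner factors through group delay and construct invertible ARMA approximations, also for i.i.d. demand.

The closest work is Wen et al. (2026), which gives exact frontiers for MA(1) and AR(1) demand with unit lead times. For these models they show three things: a Blaschke factor can be optimal, attenuation can be concentrated on a single demand cycle, and the remaining filter vanishes at that cycle. We claim no novelty for those cases. We prove that the vanishing property holds in general and that the single-cycle property does not.

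**(c) Extremal problems for zero-free functions.** Finitely atomic singular factors are familiar in extremal problems for nonvanishing analytic functions. That theory goes back to S. Ya. Khavinson and is surveyed by Bénéteau and Khavinson (2007). Ganesh and Pearson (1989) study a related problem in control. Our multiplicative variations belong to this tradition. Here, however, zeros are allowed and affect the cost, and every feasible function has a pole on the unit circle. The first identity in Lemma 1(c) is the inner-factor formula for the local Dirichlet integral (Richter and Sundberg 1991).

**Summary of Contributions and Positioning.** To our knowledge, three things are new: the finite-dimensional solution for all ARMA orders, the exact small-$\kappa$ solution for general demand, and the treatment of manufacturer lead times longer than one period.

## 3. An Overview of Main Results

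Throughout, policies are stationary and linear. Demand is Gaussian, with positive spectral density and geometrically decaying moving-average coefficients. A *delay* is an all-pass filter: it shifts orders in time without changing their spectrum. A *limiting optimum* is a limit of policies whose costs tend to the infimum.

**Result 1 (Finite structure).** For every $\kappa$, each limiting optimum is determined by a delay with finitely many parameters and a convex program in $L$ variables. For ARMA$(p,q)$ demand, the delay has at most $\max\{p,q-\ell\}$ zeros and at most $\max\{p+L,q-\ell\}$ singular points (Theorems 1 and 2).

The zeros hide information from the manufacturer. The singular points mark demand cycles that the policy removes from its orders.

**Result 2 (Shortest delay).** For sufficiently small $\kappa$, the limiting optimum is unique. Its delay has no zeros and one singular point, at the two-period cycle. The delay is just long enough to make the delayed full-information solution zero-free (Theorem 3).

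**Result 3 (Closed form).** For $L=1$ and sufficiently small $\kappa$, the optimal cost is explicit up to one scalar equation. A closed form holds for every $\kappa$ if demand dependence beyond the retailer's lead time satisfies an explicit bound (Theorem 4).

**Result 4 (Many cycles).** For i.i.d. demand, the optimal delay is trivial when $\kappa\ge\sqrt{1+4\ell/L}$. It has exactly $L$ singular points just below this threshold (Theorem 5), and exactly one when $\kappa$ is small.

## 4. A Two-Tier Supply Chain Model

Write $\mathbb D$ for the open unit disk, $\mathbb T$ for its boundary, and $m$ for normalized arc length. Let $\mathbb H^2$ be the Hardy space of power series $x=\sum x_nz^n$ with real square-summable coefficients, with inner product $\langle x,y\rangle=\sum x_ny_n=\int x\bar y\,dm$. Put $P_Lx=\sum_{n<L}x_nz^n$.

**◇ Demand.** Let $D_t=d+\sum_{n\ge0}\psi_n\epsilon_{t-n}$, where the $\epsilon_t$ are independent standard normal variables.

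**Assumption 1.** For some $R>1$ we have $\sum R^n|\psi_n|<\infty$, and $\psi(z)=\sum\psi_nz^n$ has no zeros in $|z|\le1$.

Changing the sign of the shocks if necessary, we take $a:=\psi(1)>0$. Demand is *ARMA$(p,q)$* if $\psi=M/A$, where $A$ and $M$ are real polynomials of degrees at most $p$ and $q$ with no zeros in $|z|\le1$.

**◇ The Retailer.** Orders are $O_t=\sum\varphi_nD_{t-n}$, and inventory follows $I_t=I_{t-1}+O_{t-\ell}-D_t$. We identify a policy with its cumulative response to a demand shock,
$$h(z)=\frac{\varphi(z)\psi(z)}{1-z}.$$
Let $\Psi_n=\psi_0+\dots+\psi_n$. The inventory transfer function is $z^\ell h-\sum\Psi_nz^n$, so
$$\sigma_I^2(h)=V+\|h-h^{\rm MP}\|^2,\qquad V=\sum_{n<\ell}\Psi_n^2>0 .$$
Here $h^{\rm MP}$ is the myopic policy,
$$h^{\rm MP}=\sum_{n\ge0}\Psi_{n+\ell}z^n=\frac a{1-z}+r,\qquad r_n=-\sum_{k>n+\ell}\psi_k .$$
The admissible policies, which have $\varphi(1)=1$ and finite inventory variance, form the affine space
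$$\mathcal H=\frac a{1-z}+\mathbb H^2 .$$

**◇ The Manufacturer.** Factor $(1-z)h=BSf$, where $B$ is a Blaschke product, $f$ is outer, and
$$S=e^{-H},\qquad H(z)=\int_{\mathbb T}\frac{\zeta+z}{\zeta-z}\,d\nu(\zeta).$$
The measure $\nu\ge0$ is singular and symmetric under conjugation, and all factors have real coefficients. With $Q=f/(1-z)$ we have
$$h=BSQ .$$
The manufacturer forecasts $O_{t+1}+\dots+O_{t+L}$ from all orders up to time $t$. The Wold representation of the orders has transfer function $f$ and unit innovations $\tilde\epsilon_t$. The forecast error is therefore $\sum_{i=1}^LQ_{L-i}\tilde\epsilon_{t+i}$, and $\sigma_M(h)=\|P_LQ\|$.

**◇ The Optimization Problem.** For $\kappa>0$, define
$$\mathcal C(h)=\kappa\sigma_I(h)+\|P_LQ\|,\qquad \mathcal C^*=\inf_{h\in\mathcal H}\mathcal C(h).\tag{1}$$
For $\ell=L=1$, this is the problem of Caldentey et al. (2026). Assumption 1 is in force from now on.

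## 5. Preliminaries

### 5.1 Delays

**Definition 1.** An inner function $\Theta$ with real coefficients is a *delay* if $K_\Theta:=(1-\Theta)/(1-z)$ belongs to $\mathbb H^2$. Its *length* is $\tau(\Theta)=\|K_\Theta\|^2$.

Let $T_U^*$ be the adjoint of multiplication by $U$, so that $(T_U^*x)_n=\sum_kU_kx_{n+k}$. For a delay $\Theta$, put
$$E(\Theta)=a^2\tau(\Theta)+2a\langle K_\Theta,r\rangle+\|r\|^2-\|T_\Theta^*r\|^2 .$$

**Lemma 1.**

(a) *Products of delays are delays, and their lengths add. A singular factor $S$ is a delay if and only if $\int(1-\operatorname{Re}\zeta)^{-1}d\nu<\infty$, and this integral equals $\tau(S)$.*

(b) *For $h\in\mathcal H$, the signs of $B$ and $f$ can be chosen so that $B$ and $S$ are delays and $Q\in\mathcal H$. Then $f>0$ on $(-1,1)$.*

(c) *If $\Theta$ is a delay and $x=a/(1-z)+v\in\mathcal H$, then $\Theta x\in\mathcal H$ and*
$$\Big\|\Theta x-\frac a{1-z}\Big\|^2=a^2\tau(\Theta)+\|v\|^2,\qquad \|\Theta x-h^{\rm MP}\|^2=E(\Theta)+\|v-T_\Theta^*r\|^2 .$$

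We always use the signs in (b). The main example of a delay is
$$S_\gamma(z)=\exp\Big(-\gamma\,\frac{1-z}{1+z}\Big),\qquad\gamma\ge0 .$$
Its measure is an atom of mass $\gamma$ at $-1$, and its length is $\gamma/2$.

### 5.2 A Relaxed Cost

Define
$$\overline{\mathcal C}(h)=\kappa\sigma_I(h)+\|P_L(SQ)\|,\qquad \mathcal C_F(h)=\kappa\sigma_I(h)+\|P_Lh\| .$$
The second is the cost when the manufacturer observes demand. The first charges for the information hidden by $B$, but not for the information hidden by $S$.

**Lemma 2.** *We have $\mathcal C_F\le\overline{\mathcal C}\le\mathcal C$, and $\overline{\mathcal C}(h)=\mathcal C(h)$ if and only if $S=1$. Every minimizing sequence for $\overline{\mathcal C}$ has a subsequence that converges in norm to a minimizer.*

We call a minimizer of $\overline{\mathcal C}$ a *limiting optimum*. Theorem 1 justifies the name.

### 5.3 The Problem with a Fixed Delay

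Fix a Blaschke delay $B$ and a singular delay $S$, and consider
$$\mathcal V(B,S)=\min_{x\in\mathcal H}\ \kappa\sigma_I(BSx)+\|P_L(Sx)\| .\tag{2}$$
Write $x=a/(1-z)+T_{BS}^*r+y$. By Lemma 1(c), the first term is $\kappa\sqrt{V+E(BS)+\|y\|^2}$. The second depends only on $P_Ly$. Hence the optimal $y$ is a polynomial of degree less than $L$, and (2) is a coercive, strictly convex program in $L$ variables. We denote its unique solution by $Q_{B,S}$.

## 6. Optimal Smoothing Policies

**Theorem 1 (Structure).** *Let $\kappa>0$ and $\ell,L\ge1$.*

(a) *We have $\mathcal C^*=\min_{\mathcal H}\overline{\mathcal C}$. Every minimizing sequence for (1) has a subsequence that converges in norm to a limiting optimum.*

(b) *Every limiting optimum $h=BSQ$ satisfies $Q=Q_{B,S}$. The product $B$ is finite. The measure $\nu$ consists of finitely many atoms, each at a zero of $Q$ on $\mathbb T$.*

(c) *For such an $h$, the policies*
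$$h^{(N)}=B\,(1+H/N)^{-N}Q\tag{3}$$
*are admissible, converge in norm to $h$, and satisfy $\mathcal C(h^{(N)})\to\mathcal C^*$. The infimum in (1) is attained if and only if some limiting optimum has $S=1$.*

Problem (2) has no invertibility constraint. Part (b) says that an optimal delay makes the unconstrained solution outer. For ARMA demand, the complexity of such a delay is bounded uniformly in $\kappa$.

**Theorem 2 (ARMA Demand).** *Suppose demand is ARMA$(p,q)$, and put*
$$n_B=\max\{p,\,q-\ell\},\qquad n_S=\max\{p+L,\,q-\ell\}.$$
*For every $\kappa>0$, every limiting optimum corresponds to a transfer function*
$$\varphi(z)=\frac{F(z)}{M(z)}\,B(z)\,\exp\Big(-\sum_{j=1}^{k}\gamma_j\frac{\zeta_j+z}{\zeta_j-z}\Big).$$
*Here $\deg B\le n_B$, $k\le n_S$ and $\gamma_j>0$. The polynomial $F$ has degree at most $n_S$, has no zeros in $\mathbb D$, and vanishes at each $\zeta_j\in\mathbb T$. Consequently,*
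$$\mathcal C^*=\min\big\{\mathcal V(B,S):\ \deg B\le n_B,\ \ |\operatorname{supp}\nu|\le n_S,\ \ Q_{B,S}\text{ has no zeros in }\mathbb D\big\},\tag{4}$$
*and the policies (3) are ARMA policies.*

By conjugate symmetry, (4) has at most $n_B+n_S$ real variables. Its ingredients are elementary. For instance, if $r=\sum_j\beta_j/(1-\theta_jz)$, then
$$T_\Theta^*r=\sum_j\frac{\beta_j\Theta(\theta_j)}{1-\theta_jz},\qquad \langle K_\Theta,r\rangle=\sum_j\beta_j\frac{1-\Theta(\theta_j)}{1-\theta_j},\qquad \tau(\Theta)=\Theta'(1).$$
For AR(1) demand and $L=1$, the bound $n_S=2$ recovers the single cycle of Wen et al. (2026).

**Proposition 1 (Large $\kappa$).** *Suppose $(1-z)h^{\rm MP}$ has no zeros on $\mathbb T$. For all sufficiently large $\kappa$, every limiting optimum has $S=1$, so it attains (1). Its factor $B$ has at least as many zeros in $\mathbb D$ as $h^{\rm MP}$.*

For example, let $\psi=q(1-z)+z^q$ with $q>\ell$. Assumption 1 holds because $\psi(1)=1$ and $\operatorname{Re}[\psi/(1-z)]\ge1/2$ on the rest of the closed disk. Here $h^{\rm MP}=z^{q-\ell}/(1-z)$, so the bound $n_B$ is attained for large $\kappa$. Theorem 5 gives cases that attain $n_S$.

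## 7. Explicit Solutions

### 7.1 The Small-$\kappa$ Regime

Let $h^\gamma=S_\gamma Q_{1,S_\gamma}$. This is the unique minimizer of the full-information cost $\mathcal C_F$ over $S_\gamma\mathcal H$.

**Theorem 3 (Shortest Delay).** *For every demand satisfying Assumption 1 and all $\ell,L\ge1$, there is $\kappa_0>0$ such that the following holds for $\kappa<\kappa_0$. The set*
$$\{\gamma\ge0:\ h^\gamma\text{ has no zeros in }\mathbb D\}$$
*has a least element $\gamma^*>0$, and $h^{\gamma^*}$ is the unique limiting optimum. In particular, the infimum in (1) is not attained.*

Thus, once the manufacturer's cost matters enough, the optimum has no Blaschke factor and suppresses only the two-period cycle. This holds however strong the autocorrelation or seasonality of demand, although $\kappa_0$ depends on both.

### 7.2 A Closed Form

Let $\mathsf L_n$ be the $n$th Laguerre polynomial, and define
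$$u(\gamma)=\frac a2+e^{-\gamma}\sum_{n\ge0}(-1)^nr_n\mathsf L_n(2\gamma),\qquad s(\gamma)=\Big(V+u(\gamma)^2+2\int_0^\gamma u(t)^2dt\Big)^{1/2}.$$
Consider also the condition
$$\sum_{n\ge0}(2n+1)\rho_n\le\frac a6,\qquad\text{where }\rho_n=\Big(\sum_{k\ge n}r_k^2\Big)^{1/2}.\tag{5}$$
Since $r_n=O(R^{-n-\ell})$, every demand in our model satisfies (5) when $\ell$ is large enough.

**Theorem 4 (Closed Form).** *Let $L=1$. Suppose either that $\kappa$ is sufficiently small, or that (5) holds and $\kappa<s(0)/u(0)$. Then the equation*
$$\kappa\,e^\gamma u(\gamma)=s(\gamma)\tag{6}$$
*has a unique root $\gamma>0$. The unique limiting optimum is*
$$h=S_\gamma\Big(\frac a{1-z}+T^*_{S_\gamma}r-u(\gamma)\Big),$$
*and*
$$\mathcal C^*=\kappa\,s(\gamma)+2\int_\gamma^\infty e^{-t}u(t)\,dt-e^{-\gamma}u(\gamma).\tag{7}$$
*If (5) holds and $\kappa\ge s(0)/u(0)$, the unique optimum is $h^{\rm MP}-\sqrt{V/(\kappa^2-1)}$, and $\mathcal C^*=\Psi_\ell+\sqrt{V(\kappa^2-1)}$.*

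For $\psi=1$ and $\ell=1$, we have $u=1/2$. Equation (6) becomes $\kappa^2=(5+2\gamma)e^{-2\gamma}$, as in Caldentey et al. (2025).

### 7.3 IID Demand with Lead Times

**Theorem 5 (Many Cycles).** *Let $\psi=1$ and $\kappa_c=\sqrt{1+4\ell/L}$.*

(a) *For $\kappa\ge\kappa_c$, the unique limiting optimum is $\varphi=1-c+cz^L$, where $c=\sqrt{\ell/(L(\kappa^2-1))}$. It attains (1).*

(b) *There is $\delta>0$ such that, for $\kappa_c-\delta<\kappa<\kappa_c$, the unique limiting optimum is*
$$\varphi(z)=\frac{1+z^L}2\,S_t(z^L),\qquad\text{where }t>0\text{ solves }\kappa^2=(\kappa_c^2+2t)e^{-2t}.$$
*Its measure has an atom at each of the $L=n_S$ roots of $z^L=-1$.*

The policy in (b) runs $L$ interleaved copies of the one-period solution. By Theorem 3, interleaving is no longer optimal when $L\ge2$ and $\kappa$ is small.

### 7.4 Benchmark Analysis

Let $\mathcal C^{\rm BN}$ be the least cost among the Binomial Smoothing policies $\varphi=((1+z)/2)^N$, $N\ge0$.

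**Corollary 1.** *For every demand satisfying Assumption 1 and all $\ell,L\ge1$, as $\kappa\downarrow0$,*
$$\mathcal C^*\sim\kappa\,a\sqrt{\tfrac12\log(1/\kappa)},\qquad \frac{\mathcal C^{\rm BN}}{\mathcal C^*}\to\frac1{\sqrt{\log2}}\approx1.201 .$$

The guarantee of Caldentey et al. (2026) has an additional factor $\max_{\mathbb T}|\psi|/\min_{\mathbb T}|\psi|$. That factor disappears in this limit, while the constant $1/\sqrt{\log2}$ is exact.

Formula (3) explains the remaining loss. For $S=S_\gamma$ with integer $\gamma$, the choice $N=\gamma$ gives $(1+H/N)^{-N}=((1+z)/2)^\gamma$. Binomial Smoothing is thus a coarse approximation of the optimal delay. Its leading coefficient is $2^{-\gamma}$, whereas that of $S_\gamma$ is $e^{-\gamma}$.

## 8. Concluding Remarks

Within stationary linear policies and under Assumption 1, optimal order smoothing comes down to choosing an all-pass delay, since the rest is convex. For ARMA demand, the model orders and lead times bound the number of parameters in that delay. For small $\kappa$, one parameter is enough.

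Two questions remain open. Our thresholds $\kappa_0$ and $\delta$ are not explicit. We also do not know whether (4) can be solved efficiently as $p$, $q$ and $L$ grow.

## Appendix A. Proofs

Besides the canonical factorization, we use two facts from Rudin (1987, Chapter 17):

- Dividing a function in $\mathbb H^2$ or $\mathbb H^\infty$ by its Blaschke product preserves its norm.
- The polynomial multiples of an outer function in $\mathbb H^2$ are dense in $\mathbb H^2$ (Beurling's theorem).

Put $\|x\|_R=\sum R^n|x_n|$. Assumption 1 gives $\|r\|_R<\infty$. For every $U$ holomorphic in $\mathbb D$,
$$\|T_U^*r\|_R\le\|r\|_R\sum_k|U_k|R^{-k},\qquad |\langle U,r\rangle|\le\|r\|_R\max_{|z|=1/R}|U(z)|.\tag{A1}$$
So $T_U^*r$ and $\langle U,r\rangle$ are defined for all such $U$, and both are continuous under locally uniform convergence of $U$.

### Proof of Lemma 1

(a) For an inner function $\Theta$, we have $|1-\Theta|^2=2\operatorname{Re}(1-\Theta)$ on $\mathbb T$. Poisson's formula gives
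$$\int\frac{|1-\Theta|^2}{|1-tz|^2}\,dm=\frac{2(1-\Theta(t))}{1-t^2},\qquad 0<t<1.$$
On $\mathbb T$, the weight $t/|1-tz|^2$ increases to $|1-z|^{-2}$ as $t\uparrow1$. Hence $\lim_{t\uparrow1}(1-\Theta(t))/(1-t)=\int|K_\Theta|^2dm$. If this limit is finite, the functions $(1-\Theta)/(1-tz)$ are bounded in $\mathbb H^2$, so their pointwise limit $K_\Theta$ lies in $\mathbb H^2$. Thus $\Theta$ is a delay exactly when the limit is finite, and the limit is $\tau(\Theta)$.

Additivity follows from $1-\Theta_1\Theta_2=(1-\Theta_1)+\Theta_1(1-\Theta_2)$. For $S=e^{-H}$, the limit equals $\lim H(t)/(1-t)$. By monotone convergence this is $\int2|1-\zeta|^{-2}d\nu$, the stated integral.

(b) Write $(1-z)h=a+(1-z)e$ with $e\in\mathbb H^2$. Suppose it equals $\Theta x$, with $\Theta$ inner and $x\in\mathbb H^2$. Since $T_\Theta^*(ze)-zT_\Theta^*e$ is constant, applying $T_\Theta^*$ gives $x=a'+(1-z)T_\Theta^*e$ for some real $a'$. Therefore
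$$\frac{a-a'\Theta}{1-z}=\Theta T_\Theta^*e-e\in\mathbb H^2 .$$
On $\mathbb T$ the numerator has modulus at least $|a-|a'||$. Since $1/(1-z)\notin L^2$, we get $a'=\pm a$. After a change of sign, $\Theta$ is a delay and $h/\Theta\in\mathcal H$.

Apply this to $B$ and then to $S$. The sign of $S$ does not change, because $S(t)>0$ and a delay tends to $1$ as $t\uparrow1$. Finally, $f$ has no zeros in $\mathbb D$ and $f(t)\to a>0$.

(c) We have $\Theta x-a/(1-z)=-aK_\Theta+\Theta v$. On $\mathbb T$, $\bar\Theta K_\Theta=\overline{zK_\Theta}$, so $K_\Theta\perp\Theta\mathbb H^2$. This gives the first identity. Subtracting $r$ and completing the square gives the second. ∎

### Proof of Lemma 2

If $U$ is holomorphic with $|U|\le1$ in $\mathbb D$, then
$$\|P_L(Ux)\|=\|P_L(UP_Lx)\|\le\|P_Lx\|.\tag{A2}$$
This proves both inequalities. If equality holds for $U=S$ and $x=Q$, then $SP_LQ$ is a polynomial. So $S$ is a rational inner function without zeros, and $S=1$.

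Let $h^k=B^kg^k$ be a minimizing sequence, with Blaschke factors $B^k$. The differences $h^k-h^{\rm MP}$ are bounded in $\mathbb H^2$, and so are the functions $(1-z)g^k$. Pass to a subsequence along which $h^k\to h\in\mathcal H$ weakly, while $B^k\to\tilde B$ and $g^k\to\tilde g$ locally uniformly.

Since $h=\tilde B\tilde g\not\equiv0$, Hurwitz's theorem shows that $\tilde g$ has no zeros. Thus $\tilde B=BU$, where $B$ is the Blaschke factor of $h$ and $|U|\le1$. By (A2),
$$\|P_L(h/B)\|=\|P_L(U\tilde g)\|\le\lim\|P_Lg^k\|.$$
The inventory term is weakly lower semicontinuous, so $h$ is a minimizer. Since the total cost converges to $\overline{\mathcal C}(h)$, the inventory term converges as well. Weak convergence together with convergence of norms gives $\|h^k-h\|\to0$. ∎

### Proof of Theorem 1

Let $h=BSQ$ minimize $\overline{\mathcal C}$. Put
$$\Theta=BS,\qquad g=SQ,\qquad \mu=\frac{\sigma_I(h)}{\kappa\|P_Lg\|}.$$
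The denominator is positive because $g(0)>0$.

*Step 1: The outer factor.* For a real polynomial $\pi$, the policies $he^{t(1-z)\pi}$ form a differentiable curve in $\mathcal H$ with constant Blaschke factor. Differentiating $\overline{\mathcal C}$ at $t=0$ gives
$$\langle h-h^{\rm MP},\Theta\xi\rangle+\mu\langle P_Lg,S\xi\rangle=0\tag{A3}$$
for $\xi=f\pi$. By Beurling's theorem, (A3) holds for every $\xi\in\mathbb H^2$. This is the first-order condition of the convex problem (2), so $Q=Q_{B,S}$. Because $K_\Theta\perp\Theta\mathbb H^2$, it can be written as
$$Q=\frac a{1-z}+w+y,\qquad w=T_\Theta^*r,\qquad y=-\mu\,T_S^*P_Lg .\tag{A4}$$
Here $\deg y<L$. By (A1), $f=a+(1-z)(w+y)$ is holomorphic in $|z|<R$. Since $f(1)=a$, it has finitely many zeros on $\mathbb T$.

*Step 2: The singular factor.* Choose a real polynomial $Y$ with $P_LY=P_LH$ and $Y(1)=0$. For $t>-1$, let
$$h_t=h\,e^{t(Y-H)}=B\,S^{1+t}\,(e^{tY}Q).$$
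By Lemma 1, $h_t\in\mathcal H$. Also $P_L(h_t/B)=P_Lg$. Hence $X(t)=\|h_t-h^{\rm MP}\|^2$ is minimized at $t=0$. Lemma 1 gives
$$X(t)=a^2\big[\tau(B)+(1+t)\tau(S)\big]+\Big\|e^{tY}Q-\frac a{1-z}\Big\|^2-2\Big\langle h_t-\frac a{1-z},r\Big\rangle+\|r\|^2 .$$
The second term is differentiable because $Y(1)=0$, and the third is differentiable by (A1). Therefore $X(t)-X(0)=o(t)$.

For $t>0$, we have $h_t-h=\Theta\xi_t$, where $\xi_t=Q(S^te^{tY}-1)\in z^L\mathbb H^2$. By (A3), $h_t-h$ is orthogonal to $h-h^{\rm MP}$. Thus $\|\xi_t\|^2=X(t)-X(0)=o(t)$. Since $\|Q(e^{tY}-1)\|=O(t)$ and $|f|\le2|Q|$,
$$\int|f|^2\,\frac{\operatorname{Re}(1-S^t)}t\,dm=\frac{\|f(1-S^t)\|^2}{2t}\longrightarrow0\qquad(t\downarrow0).$$
Now $(1-S^t)/t\to H$ locally uniformly. So the Fourier coefficients of the positive measures $t^{-1}\operatorname{Re}(1-S^t)\,dm$ converge to those of $\nu$, and the measures converge weakly to $\nu$. As $f$ is continuous on $\mathbb T$, we obtain $\int|f|^2d\nu=0$. Hence $\nu$ is carried by the finitely many zeros of $f$ on $\mathbb T$.

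*Step 3: The Blaschke factor.* Write $x^\#(z)=x(1/z)$, which equals $\bar x$ on $\mathbb T$. Define
$$\Lambda=\mu\,(P_Lg)(P_Lg)^\#,\qquad G=\frac{1-z}z\Big[\,\overline{(h-h^{\rm MP})}\,h+\Lambda\Big]\in L^2(\mathbb T).$$
Take $\xi=z^kf$ in (A3). In the second term, $S\xi=z^k(1-z)g$ may be replaced by $z^k(1-z)P_Lg$. This gives $\int z^{k+1}G\,dm=0$ for all $k\ge0$, so $G\in\mathbb H^2$.

We claim that $B$ divides $G$. Let $\pi$ be a real monic polynomial of degree $n$ whose zeros, with multiplicity, are among those of $B$. Let $\eta$ be a real polynomial of degree less than $n$. For small $|t|$,
$$b_t=\frac{\pi+t\eta}{z^n(\pi+t\eta)^\#}$$
is a Blaschke product with $b_t(1)=1$. The policies $hb_t/b_0$ form a differentiable curve in $\mathcal H$ and have the same zero-free factor $g$. The inventory term is therefore stationary at $t=0$:
$$\int\overline{(h-h^{\rm MP})}\,h\,\chi\,dm=0,\qquad \chi=\frac\eta\pi-\Big(\frac\eta\pi\Big)^{\#}.$$
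Also $\int\Lambda\chi\,dm=0$, because $\Lambda^\#=\Lambda$ and $\chi^\#=-\chi$. Adding these gives $\oint_{\mathbb T}G\chi(1-z)^{-1}dz=0$. Since $\chi(1)=0$ and $(\eta/\pi)^\#$ has no poles in the closed disk,
$$\sum_{\alpha:\,\pi(\alpha)=0}\operatorname{Res}_{z=\alpha}\frac{G\eta}{(1-z)\pi}=0 .$$
By linearity this holds for complex $\eta$ as well. Hermite interpolation lets us prescribe $\eta$ at the zeros of $\pi$, up to their multiplicities. It follows that $G/\pi$ has no poles in $\mathbb D$, which proves the claim.

Put $f^{\rm MP}=(1-z)h^{\rm MP}$. Multiplying the definition of $G$ by $z-1$ gives, on $\mathbb T$,
$$\Pi:=ff^\#+(1-z)(1-z^{-1})\Lambda=\Theta f\,(f^{\rm MP})^\#+(z-1)G.\tag{A5}$$
Both sides are holomorphic in $1/R<|z|<1$, and their Laurent coefficients are the Fourier coefficients of their boundary values. So (A5) holds in that annulus, and every zero of $B$ there is a zero of $\Pi$. But $\Pi$ is holomorphic in $1/R<|z|<R$ and $\Pi(1)=a^2\ne0$. Its zeros cannot accumulate on $\mathbb T$, so $B$ is finite. This proves (b).

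*Step 4: Approximation.* By Step 2, $H$ is rational and has no pole at $1$. Symmetry of $\nu$ gives $H(1)=0$. Since $\operatorname{Re}H\ge0$ in $\mathbb D$, the function $U_N=(1+H/N)^{-N}$ is rational, zero-free in $\mathbb D$, and bounded by one. It is therefore outer.

We have $U_N\to S$ locally uniformly in $\mathbb D$ and almost everywhere on $\mathbb T$. Both $|1-U_N|$ and $|1-S|$ are at most $\min\{2,|H|\}$, and $|Q|\min\{2,|H|\}$ is bounded. Hence $h^{(N)}\in\mathcal H$, and dominated convergence gives $\|h^{(N)}-h\|\to0$.

The outer factor of $h^{(N)}$ is $U_NQ$, and $P_L(U_NQ)\to P_Lg$. Thus $\mathcal C(h^{(N)})\to\overline{\mathcal C}(h)$. Together with Lemma 2, this proves (a) and (c). ∎

### Proof of Theorem 2

Let $\Psi=\psi/(1-z)$. The function
$$F^{\rm MP}:=Af^{\rm MP}=z^{-\ell}\big[M-(1-z)A\,P_\ell\Psi\big]$$
is a polynomial of degree at most $n_B$. Hence $Ar=(F^{\rm MP}-aA)/(1-z)$ is a polynomial of degree less than $n_B$.

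Consider the finite-dimensional space of all $x$ for which $Ax$ is a polynomial of degree less than $n_B$. Since $\deg A\le n_B$, it is invariant under the backward shift $x\mapsto(x-x_0)/z$. It contains $r$, and therefore contains $w=T_\Theta^*r$. By (A4),
$$F:=Af=aA+(1-z)(Aw+Ay)$$
is a polynomial of degree at most $\max\{n_B,p+L\}=n_S$. The atoms of $\nu$ are zeros of $F$, so there are at most $n_S$ of them.

Next multiply (A5) by $z^{n_B}AA^\#$:
$$W:=z^{n_B}AA^\#\Pi=\Theta F\cdot z^{n_B}(F^{\rm MP})^\#+(z-1)GA\cdot z^{n_B}A^\# .$$
The left side is a nonzero Laurent polynomial satisfying $W(z)=z^{2n_B}W(1/z)$. The right side belongs to $B\mathbb H^2$. So $W$ is a polynomial of degree at most $2n_B$ that vanishes at the zeros of $B$, with multiplicity. The symmetry pairs its zeros in $\mathbb D$ with zeros outside the closed disk, counting infinity. Hence $\deg B\le n_B$.

The stated form follows from $\varphi=BSf/\psi=BSF/M$. Every pair allowed in (4) has $\mathcal V(B,S)=\overline{\mathcal C}(BSQ_{B,S})\ge\mathcal C^*$, and a limiting optimum supplies a pair with equality. Finally, all factors in (3) are rational. ∎

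### Proof of Proposition 1

Comparison with $h^{\rm MP}$ gives $\kappa\sigma_I(h)\le\kappa\sqrt V+\sigma_M(h^{\rm MP})$. Thus $\|h-h^{\rm MP}\|\to0$ as $\kappa\to\infty$, and $|f|\to|f^{\rm MP}|$ in $L^2(\mathbb T)$.

In (A4), $\|w\|_R$ is bounded by (A1). Since $\|f\|$ is bounded, so is the polynomial $y$. The functions $f$ are therefore equicontinuous on $\mathbb T$, and $|f|\to|f^{\rm MP}|$ uniformly. For large $\kappa$, $f$ has no zeros on $\mathbb T$, so $S=1$. The claim about $B$ follows from Hurwitz's theorem. ∎

The next two proofs use a test for the absence of zeros.

**Lemma 3.** *If a limiting optimum satisfies $4\sum_n(2n+1)|(T_{Sf}^*r)_n|<a^2$, then $B=1$.*

*Proof.* The function $1-B$ has nonnegative real part, so $|B_j|\le2(1-B(0))$ for $j\ge1$. Also $\tau(B)\ge\frac14\|1-B\|^2=\frac12(1-B(0))$. Taking partial sums of the coefficients of $1-B$ gives
$$|(K_B)_n|\le2(2n+1)\tau(B).$$
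The policies $h$ and $g=SQ$ have the same forecast term in $\overline{\mathcal C}$, and $g-h=K_BSf$. By optimality and Lemma 1(c),
$$0\ge\|h-h^{\rm MP}\|^2-\|g-h^{\rm MP}\|^2=a^2\tau(B)+2\langle K_B,T_{Sf}^*r\rangle .$$
Under the hypothesis, the right side is positive unless $\tau(B)=0$. ∎

### Proof of Theorem 3

Take any sequence $\kappa\to0$ and corresponding limiting optima $h=BSQ$. Put $\gamma=\nu(\mathbb T)$ and use the notation of (A4). Steps 1–4 show that eventually $B=1$ and $S=S_\gamma$ with $\gamma>0$. Since the sequence is arbitrary, this then holds for every limiting optimum below some $\kappa_0$.

We compare $h$ with the zero-free policies $\hat h_t=aS_t/(1-z)$. As $t\to\infty$, these satisfy
$$\|\hat h_t-h^{\rm MP}\|\le a\sqrt{t/2}+\|r\|,\qquad \|P_L\hat h_t\|=O(t^{L-1}e^{-t}).\tag{A6}$$
In particular, $\mathcal C^*\to0$.

*Step 1: The mass $\gamma$ diverges.* The functions $f/(1+\|y\|)$ are uniformly bounded in $|z|<R$. No subsequential limit vanishes identically. Indeed, if $\|y\|$ stays bounded, the limit is nonzero at $1$. If $\|y\|\to\infty$, the limit is $1-z$ times a polynomial of norm one. By Hurwitz's theorem, no limit vanishes at $0$. So there are constants $c_1,c_2>0$ such that
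$$Q(0)\ge c_1(1+\|y\|),\qquad |Q_k|\le c_2Q(0)\quad(k<L).\tag{A7}$$
Since $e^{-\gamma}Q(0)=g(0)\le\mathcal C^*$, we get $\gamma\to\infty$. The bound $|S(z)|\le\exp\big(-\gamma\frac{1-|z|}{1+|z|}\big)$ shows that $S$ and $\Theta$ tend to zero locally uniformly. By (A1), $\|w\|_R\to0$.

*Step 2: The mass concentrates near $-1$.* Let $t=\gamma+L\log\gamma$. By (A6) and (A7), eventually $\|P_L\hat h_t\|\le g(0)\le\|P_Lg\|$. Optimality and Lemma 1(c) then give
$$a\sqrt{\tau(S)}-\|r\|\le\|h-h^{\rm MP}\|\le a\sqrt{t/2}+\|r\|.\tag{A8}$$
Hence $\tau(S)\le(1+o(1))\gamma/2$. For $-1\le x<1$ we have $(1-x)^{-1}\ge\frac12+\frac14(1+x)$. Lemma 1(a) therefore gives $\int(1+\operatorname{Re}\zeta)\,d\nu=o(\gamma)$.

Thus $H_1=-2\gamma(1+o(1))$, while $|H_k|\le2\gamma$ for all $k$. Writing $S=\sum\alpha_kz^k$ and expanding $e^{-H}$, we find, for each fixed $k$,
$$\alpha_k=e^{-\gamma}\frac{(2\gamma)^k}{k!}(1+o(1)).$$

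*Step 3: There is exactly one atom.* By (A7), $g_k=\alpha_kQ(0)(1+o(1))$ for $k<L$. Hence
$$y_j=-\mu\sum_{k=j}^{L-1}\alpha_{k-j}g_k=-\mu\,\alpha_{L-1-j}\,\alpha_{L-1}\,Q(0)(1+o(1)).$$
So $y_0<0$, and $y_j=o(|y_0|)$ for $j\ge1$. Because $Q(0)=a+w_0+y_0>0$, we have $-a-o(1)<y_0<0$. Therefore
$$f=a+y_0(1-z)+o(1)\qquad\text{uniformly on }|z|<R .$$
Since $\nu\ne0$, Theorem 1 shows that $f$ has a zero on $\mathbb T$. This forces $|a+y_0|=|y_0|+o(1)$, so $y_0\to-a/2$ and $f\to a(1+z)/2$.

By Rouché's theorem, $f$ eventually has exactly one zero in $|z|<\sqrt R$. That zero is real by symmetry, lies on $\mathbb T$, and is not $1$. Thus it is $-1$, and $S=S_\gamma$.

*Step 4: There are no zeros.* We have $Sf\to0$ locally uniformly in $\mathbb D$, so $\|T_{Sf}^*r\|_R\to0$. Lemma 3 gives $B=1$ eventually.

*Step 5: The delay is the shortest one.* Fix $\kappa<\kappa_0$. By the preceding steps and Theorem 1(b), any limiting optimum equals $h^\gamma$ for some $\gamma>0$ and is zero-free. Suppose $h^{\gamma'}$ is zero-free for some $\gamma'<\gamma$. Since $h^\gamma\in S_{\gamma'}\mathcal H$,
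$$\mathcal C^*\le\overline{\mathcal C}(h^{\gamma'})=\mathcal C_F(h^{\gamma'})\le\mathcal C_F(h^\gamma)=\mathcal C^* .$$
Uniqueness in (2) gives $h^{\gamma'}=h^\gamma$, that is, $Q_{1,S_{\gamma'}}=S_{\gamma-\gamma'}Q_{1,S_\gamma}$. The left side is holomorphic at $-1$, while the right side has an essential singularity there. This contradiction shows that $\gamma$ is the least element of the stated set, and uniqueness follows. ∎

### Proof of Theorem 4

*Step 1: Formulas for one atom.* Let $w=T_{S_\gamma}^*r$. The Laguerre generating function gives
$$\frac{S_\gamma(z)}{1+z}=e^{-\gamma}\sum_n\mathsf L_n(2\gamma)(-z)^n,$$
so $u(\gamma)=a/2+w(-1)$. Differentiation in $\gamma$ is justified by (A1). It gives $\partial_\gamma K_{S_\gamma}=S_\gamma/(1+z)$ and
$$\partial_\gamma w_n=w_n-2\sum_{k\ge0}(-1)^kw_{n+k}.$$
Hence $\partial_\gamma\langle K_{S_\gamma},r\rangle=w(-1)$ and $\partial_\gamma\|w\|^2=-2w(-1)^2$. It follows that
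$$\partial_\gamma E(S_\gamma)=2u^2,\qquad \partial_\gamma\big[e^{-\gamma}(a+w_0)\big]=-2e^{-\gamma}u,\qquad u+u'=\frac a2-2\sum_n(-1)^nnw_n .\tag{A9}$$

Suppose a limiting optimum has $B=1$ and $S=S_\gamma$. By (A4) and the definition of $\mu$,
$$Q=\frac a{1-z}+w-c,\qquad c=\mu e^{-2\gamma}Q(0)=\frac{e^{-\gamma}\sigma_I(h)}\kappa .\tag{A10}$$
If $\gamma>0$, then $Q(-1)=0$, so $c=u(\gamma)$. Lemma 1(c) and (A9) give $\sigma_I(h)=s(\gamma)$, which proves (6). They also give
$$g(0)=e^{-\gamma}(a+w_0-u)=2\int_\gamma^\infty e^{-t}u(t)\,dt-e^{-\gamma}u(\gamma),$$
which proves (7).

Equation (6) says that $\kappa=J(\gamma)$, where $J=e^{-\gamma}s/u$. Wherever $u>0$ and $u+u'>0$,
$$(\log J)'=-\frac{u+u'}u\Big(1-\frac{u^2}{s^2}\Big)<0.\tag{A11}$$

*Step 2: Small $\kappa$.* Theorem 3 gives $B=1$ and $S=S_\gamma$ with $\gamma>0$. As $\gamma\to\infty$, both $u$ and $u+u'$ tend to $a/2$, so $J$ is eventually strictly decreasing. Since $s\ge\sqrt V$, equation (6) has no root in a given bounded interval once $\kappa$ is small. Its root is therefore unique.

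*Step 3: Condition (5).* For any limiting optimum, (A4) reads $Q=a/(1-z)+w-c$, with $c>0$ and $|w_n|\le\rho_n$. For $0<\omega<\pi$, the bound $|\sin n\omega|\le n\sin\omega$ gives
$$\operatorname{Im}Q(e^{i\omega})\ge\sin\omega\,\Big(\frac a4-\sum_nn\rho_n\Big)>0 .$$
So the only possible atom is at $-1$.

Since $Q(-1)\ge0$, we have $c\le a/2+\sum\rho_n\le a$. Hence
$$\|f\|\le\|a-c(1-z)\|+2\|w\|\le a+2\rho_0\le\frac{4a}3 .$$
By Cauchy–Schwarz, $|(T_{Sf}^*r)_n|\le\frac{4a}3\rho_n$. The quantity in Lemma 3 is thus at most $8a^2/9$, so $B=1$.

By (5) and (A9), $u$ and $u+u'$ are positive everywhere. So $J$ decreases strictly from $J(0)=s(0)/u(0)$ to zero. If $\gamma>0$, then $\kappa=J(\gamma)<J(0)$. If $\gamma=0$, then $c\le u(0)$, and (A10) gives $\kappa=\sqrt{V+c^2}/c\ge J(0)$.

Each $\kappa$ therefore has exactly one candidate, and it is optimal because a limiting optimum exists. When $\gamma=0$, solving for $c$ gives $c=\sqrt{V/(\kappa^2-1)}$ and the stated cost. ∎

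### Proof of Theorem 5

Here $a=1$, $r=0$ and $V=\ell$. Theorem 2 gives $B=1$. Identify polynomials of degree less than $L$ with their coefficient vectors. Let $\mathbf 1=1+\dots+z^{L-1}$, and let $\Gamma$ be the matrix of $x\mapsto P_L(Sx)$. Then (A4) becomes
$$f=z^L+(1-z)x,\qquad x=(I+\mu\Gamma^*\Gamma)^{-1}\mathbf 1 .\tag{A12}$$

(a) For $S=1$, (A12) gives $f=1-c+cz^L$ with $c=\mu/(1+\mu)$. The definition of $\mu$ then reads $\kappa^2=1+\ell/(Lc^2)$. This polynomial is outer exactly when $c\le1/2$, that is, when $\kappa\ge\kappa_c$. In that range it gives the unique minimizer of $\mathcal C_F$, at which all three costs agree. Lemma 2 proves (a). The same calculation shows that $S\ne1$ when $\kappa<\kappa_c$.

(b) Let $\kappa\uparrow\kappa_c$. The corresponding limiting optima form a minimizing sequence for $\overline{\mathcal C}$ at $\kappa_c$. By (a) and Lemma 2, $Sf\to(1+z^L)/2$ in $\mathbb H^2$.

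Each $f$ is an outer polynomial of degree at most $L$ with $f(1)=1$. Any subsequential limit has the same properties and has modulus $|1+z^L|/2$ on $\mathbb T$. Hence $f\to(1+z^L)/2$. It follows that $\nu(\mathbb T)\to0$ and $\mu\to1$.

Write the zeros of $f$ as $z_j=e^{\lambda_j+i\omega_j}$, where $z_j$ tends to the $j$th root $\zeta_j$ of $z^L=-1$. Let $\gamma_j$ be the mass of $\nu$ at $e^{i\omega_j}$. By Theorem 1, these masses account for all of $\nu$, and
$$\lambda_j\ge0,\qquad\gamma_j\ge0,\qquad\lambda_j\gamma_j=0 .\tag{A13}$$

Now regard $(\gamma,\omega,\lambda,\mu)$ as free real variables, allowing negative masses and complex coefficients. Formula (A12) defines $f$ smoothly near the limit point. At that point, $dx=-\frac14\big(d\mu+d(\Gamma^*\Gamma)\big)\mathbf 1$, and the $(k,n)$ entry of $d(\Gamma^*\Gamma)$ is $-2\sum_j\zeta_j^{\,n-k}d\gamma_j$. The vectors $(\zeta_j^k)_{k<L}$ are orthogonal with squared norm $L$, and $(1-\zeta_j)\mathbf 1(\zeta_j)=2$. Therefore
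$$d\big[f(z_j)\big]=L\,d\gamma_j-\tfrac12\,d\mu-\tfrac L2\,(d\lambda_j+i\,d\omega_j).$$
By the implicit function theorem, the $2L$ real equations $f(z_j)=0$ determine $(\gamma,\omega)$ locally as a smooth function of $(\lambda,\mu)$. At the limit point, $\partial\gamma/\partial\lambda=I/2$.

For $\lambda=0$ the solution is explicit. Put $t=\frac12\log\mu$ and place mass $t/L$ at each $\zeta_j$. Then $S=S_t(z^L)$, $\Gamma=e^{-t}I$ and $f=(1+z^L)/2$. Consequently, near the limit point,
$$\gamma_j=\frac{\log\mu}{2L}+\frac{\lambda_j}2+o(\|\lambda\|).$$

Suppose that a limiting optimum has $\lambda\ne0$, and choose $k$ with $\lambda_k$ maximal. Since $S\ne1$, some index $j$ has $\gamma_j>0$ and $\lambda_j=0$. For $\kappa$ close to $\kappa_c$,
$$\gamma_k-\gamma_j=\lambda_k/2+o(\lambda_k)>0 .$$
But (A13) gives $\gamma_k=0$, a contradiction. So $\lambda=0$, and the optimum has the stated form with $t>0$.

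Finally, $\sigma_I^2=\ell+L/4+Lt/2$, $\|P_Lg\|=\sqrt L\,e^{-t}/2$ and $\mu=e^{2t}$. The definition of $\mu$ gives $\kappa^2=(\kappa_c^2+2t)e^{-2t}$. The right side is strictly decreasing in $t\ge0$, so $t$ is unique. ∎

### Proof of Corollary 1

Put $b=\log(1/\kappa)$. Taking $t=b+L\log b$ in (A6) gives $\mathcal C^*\le(1+o(1))\kappa a\sqrt{b/2}$. By (A7), $c_1e^{-\gamma}\le\mathcal C^*$, so $\gamma\ge(1-o(1))b$. The first inequality in (A8), with $\tau(S)=\gamma/2$, gives the matching lower bound.

For $\varphi=((1+z)/2)^N$,
$$h-h^{\rm MP}=-a\,\frac{1-\varphi}{1-z}+\varphi\,\frac{\psi-a}{1-z}-r .$$
The last two terms are bounded in $\mathbb H^2$ uniformly in $N$. If $Z$ and $Z'$ are independent Binomial$(N,1/2)$ variables, then
$$\Big\|\frac{1-\varphi}{1-z}\Big\|^2=\sum_{n\ge0}\Pr(Z>n)^2=\mathbb E\min\{Z,Z'\}=\frac N2+O(\sqrt N).$$
Hence $\sigma_I\sim a\sqrt{N/2}$. The policy is outer, so $\psi_02^{-N}\le\sigma_M=O\big((N+1)^{L-1}2^{-N}\big)$.

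Taking $N=\lceil(b+L\log b)/\log2\rceil$ gives $\mathcal C^{\rm BN}\le(1+o(1))\kappa a\sqrt{b/(2\log2)}$. The bound $\psi_02^{-N}\le\mathcal C^{\rm BN}$ then forces the best degree to satisfy $N\ge(1-o(1))b/\log2$. Thus $\mathcal C^{\rm BN}\sim\kappa a\sqrt{b/(2\log2)}$, and the ratio follows. ∎
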